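\documentclass[11pt]{article}
\usepackage{amsfonts, amsthm, amssymb, amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kl}[2]{D(#1\,\|\,#2)}

\begin{document}

\title{A formula for the expected maximum of a gaussian vector of small pseudo-dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the expected maximum of $n$ centered jointly gaussian variables with an explicit entropy integral of their canonical metric. The two agree up to a factor $1\pm\varepsilon$ and an additive error $C(\varepsilon)\sqrt{\Delta\, d\log (ed)}$, where $\Delta$ is the squared diameter and $d\le\log_2 n$ is the pseudo-dimension of the metric. In particular, the integral gives the expected maximum up to $o(\sqrt{\Delta\log n})$ whenever $d=o(\log n/\log\log n)$. This can fail when $d$ is of order $\log n$. Under the same condition on $d$, we characterize the vectors with unit variances whose expected maximum is asymptotic to $\sqrt{2\log n}$.
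\end{abstract}

\section{Statement of the result}
The expected maximum of a centered gaussian vector is a function of the variances of its increments. The majorizing measure theorem of Fernique \cite{fernique} and Talagrand \cite{talagrand87} identifies this function up to a constant factor. This article is about its exact leading order; for the theory up to constants, see \cite{talagrand21}.

For a gaussian vector $X=(X_1,\ldots,X_n)$, let $\gamma_{ij}=\gamma_{ij}^X=\mathrm{Var}(X_i-X_j)$ and $\Delta=\max_{i,j}\gamma_{ij}$. Our starting point is Chatterjee's quantitative form of the Sudakov-Fernique inequality:
\begin{thm}\label{sf}
\textup{[Chatterjee \cite{chatterjee05}]} Suppose that $X$ and $Y$ are gaussian vectors in $\rr^n$ with the same mean, and that $|\gamma^X_{ij}-\gamma^Y_{ij}|\le\gamma$ for all $i,j$. Then their expected maxima differ by at most $\sqrt{\gamma\log n}$. If $\gamma^X_{ij}\le\gamma^Y_{ij}$ for all $i,j$, then $\ee\max_i X_i\le\ee\max_i Y_i$.
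\end{thm}
Thus, on the scale $\sqrt{\log n}$, the expected maximum is a monotone and uniformly continuous function of the matrix $(\gamma_{ij})$. Here is a candidate for this function. Write $I(\cdot\,;\cdot)$ for mutual information. For a probability vector $p$ on $\{1,\ldots,n\}$, define
\[
\Psi_p(\beta)=\min\Bigl\{I(Z;Z')+\frac{\beta^2}{4}\,\ee\gamma_{ZZ'}\Bigr\},
\qquad
\Gamma(p)=\int_0^\infty\Psi_p(\beta)\,\frac{d\beta}{\beta^2},
\]
where the minimum is over all pairs of random indices $Z,Z'$, each with law $p$. Let $\Gamma=\sup_p\Gamma(p)$.

The number $\Gamma$ satisfies both conclusions of Theorem \ref{sf}. It is clearly monotone in $(\gamma_{ij})$. Moreover $0\le \Psi_p\le\log n$, so changing each $\gamma_{ij}$ by at most $\gamma$ changes $\Gamma$ by at most
\[
\int_0^\infty\min\Bigl\{\frac{\beta^2\gamma}{4},\,\log n\Bigr\}\frac{d\beta}{\beta^2}=\sqrt{\gamma\log n}.
\]
In particular, $\Gamma\le\sqrt{\Delta\log n}$.

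Information-theoretic integrals of this kind are known to describe gaussian maxima up to constant factors. Liu \cite{liu} proved this for a rate-distortion integral, and versions based on estimation in gaussian noise appear in Zadik \cite{zadik} and in \cite{info}. Exact leading constants have been found for particular families. Examples are the hierarchical models treated by Bovier \& Kurkova \cite{bk04}, the non-hierarchical product models of Bolthausen \& Kistler \cite{bk06}, and logarithmically correlated fields \cite{bdg, drz}.

We will show that the accuracy of $\Gamma$ is controlled by one combinatorial parameter, with no assumption of a hierarchical, product or Markov structure. Call a set of the form $\{j:\gamma_{ij}\le r\}$ a \emph{ball}. The \emph{pseudo-dimension} of $X$ is the largest $d$ for which there are $d$ balls whose Venn diagram has all of its $2^d$ cells nonempty. This is the usual pseudo-dimension of the set of rows of $(\gamma_{ij})$. We assume throughout that $\Delta>0$, so that
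\[
1\le d\le\log_2 n .
\]
\begin{thm}\label{main}
For every $\varepsilon>0$ there is a constant $C(\varepsilon)$, depending only on $\varepsilon$, such that every centered gaussian vector $X$ of pseudo-dimension $d$ satisfies
\[
\bigl|\ee\max_i X_i-\Gamma\bigr|\le\varepsilon\,\Gamma+C(\varepsilon)\sqrt{\Delta\, d\log(ed)}.
\]
If $X$ is not centered, the same bound holds for the difference between $\ee\max_i X_i$ and $\sup_p\{\Gamma(p)+\sum_i p_i\,\ee X_i\}$.
\end{thm}
So along any sequence of centered gaussian vectors, $\ee\max_i X_i\sim\Gamma$ as soon as $\Delta\, d\log(ed)=o(\Gamma^2)$, and
\begin{equation}\label{asym}
\ee\max_i X_i=\Gamma+o(\sqrt{\Delta\log n})\quad\text{ if }\quad d=o\Bigl(\frac{\log n}{\log\log n}\Bigr).
\end{equation}
By Theorem \ref{sf}, it is enough for (\ref{asym}) that $(\gamma_{ij})$ be uniformly within $o(\Delta)$ of the matrix of some gaussian vector of such a dimension.

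For stationary fields the formula has a closed form, which depends only on the distribution of the distances.
\begin{cor}\label{stat}
If all rows of $(\gamma_{ij})$ are permutations of each other, then the number $\Gamma$ in Theorem \ref{main} is
\[
\Gamma=-\int_0^\infty\log\biggl(\frac1n\sum_{j=1}^n e^{-\beta^2\gamma_{1j}/4}\biggr)\frac{d\beta}{\beta^2}.
\]
\end{cor}
A sequence of centered gaussian vectors with unit variances is called \emph{extremal} if $\ee\max_i X_i\sim\sqrt{2\log n}$. The notion comes from Chatterjee \cite{chatterjee08}, and Chatterjee, Dembo \& Ding \cite{cdd} asked for a necessary and sufficient condition. We obtain one in the range of dimensions covered by (\ref{asym}).
\begin{cor}\label{extr}
Consider a sequence of centered gaussian vectors with $n\to\infty$, unit variances, and pseudo-dimension $o(\log n/\log\log n)$. It is extremal if and only if
\[
\min_q\sum_{i,j}q_iq_j\,n^{\ee(X_iX_j)}=n^{o(1)},
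\]
where the minimum is over probability vectors $q$.
\end{cor}
Here are three classes of vectors with small pseudo-dimension.
\begin{itemize}
\item[(a)] Suppose that $\gamma_{ij}=K(t_i,t_j)$ for some points $t_i\in\rr^a$, where $K$ is given by a fixed finite formula built from real parameters, arithmetic operations, $\exp$, $\log$ and comparisons. By the theorems of Wilkie \cite{wilkie} and Laskowski \cite{laskowski}, $d$ is bounded independently of $n$, the points and the parameters. This covers fractional Brownian motions and sheets, normalized or not, and white noise averaged over boxes or triangles, on arbitrary finite index sets.
\item[(b)] Suppose that $(\gamma_{ij})$ is a sum of $k$ tree metrics, as in \cite{bk04, bk06}; the trees need not be related. Then $d=O(k\log 2k)$. Indeed, in each tree a point projects onto one of at most $2d$ segments of the subtree spanned by the centers of $d$ given balls. Once the segments are fixed, its distances to the centers are affine functions of $2k$ real variables. Hence $2^d\le(2d)^k(d+1)^{2k}$.
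\item[(c)] Suppose that each $X_i$ is the sum of $k$ members of a common family of independent standard gaussians. Then again $d=O(k\log 2k)$, because $d$ centers involve at most $dk$ members, and so $2^d\le(dk+1)^k$.
\end{itemize}

The additive term in Theorem \ref{main} is sharp up to the factor $\sqrt{\log(ed)}$. To see this, let $X_\sigma=\sum_{l\le N}\sigma_lg_l$ for $\sigma\in\{-1,1\}^N$, with independent standard gaussians $g_l$. Then $\Delta=4N$, $d\le N$ and $\ee\max_\sigma X_\sigma=N\sqrt{2/\pi}\approx0.80N$, whereas Corollary \ref{stat} gives $\Gamma=2N\int_0^\infty(1+e^{\beta^2})^{-1}d\beta\approx1.07N$. We do not know whether the logarithmic factor is needed.

\section{Proof}
We begin with three lemmas that collect known facts. Below, $\kl{\cdot}{\cdot}$ is relative entropy, $H$ is Shannon entropy, and $\|v\|=(\ee|v|^2)^{1/2}$ for a random vector $v$. The letter $C$ denotes universal constants.
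\begin{lmm}\label{dv}
Let $g$ be a standard gaussian vector independent of $S$, and let $v$ be a square integrable function of $(S,U)$. Then
\[
\ee\ip{g}{v}\le I(g;U\mid S)+\tfrac12\|v\|^2
\quad\text{and}\quad
\ee\ip{g}{v}\le\sqrt{2I(g;U\mid S)}\,\|v\|.
\]
\end{lmm}
The first bound is the Gibbs variational principle for the law of $g$ given $(S,U)$. The second follows from it by rescaling $v$.
\begin{lmm}\label{channel}
Let $Z$ take finitely many values, let $x$ be a vector-valued function of $Z$, and let $Y_s=sx+B_s$, where $B$ is an independent standard Brownian motion. Put
\[
m_s=\ee(x\mid Y_s),\qquad M(s)=\|x-m_s\|^2,\qquad J(s)=I(Z;Y_s).
\]
Then the law of $Z$ given $(Y_t)_{t\le s}$ depends only on $Y_s$, the process $m_s$ is a continuous martingale converging to $x$, and $Y_s-\int_0^sm_t\,dt$ is a standard Brownian motion. Moreover,
\[
J(s)=\frac12\int_0^sM(t)\,dt,\qquad M'(s)=-\ee\,|\mathrm{Cov}(x\mid Y_s)|_{\mathrm{HS}}^2 .
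\]
\end{lmm}
The formula for $J$ is in \cite{gsv}. The other assertions are basic facts of filtering theory \cite[Chapters 7 and 8]{ls}. The formula for $M'$ is It\^o's isometry for $m_s$, whose diffusion matrix is $\mathrm{Cov}(x\mid Y_s)$.

Let $T_\rho$ be the Ornstein-Uhlenbeck operator, which multiplies Hermite polynomials of degree $l$ by $\rho^l$.
\begin{lmm}\label{known}
\textup{(i)} For $0\le\rho\le1$, we have $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$ with respect to the standard gaussian measure.

\textup{(ii)} Let $\nu$ be a probability measure and $0<\eta\le1$. A family of $[0,1]$-valued functions that has pseudo-dimension at most $d$ and is $\eta$-separated in $L^1(\nu)$ has at most $e(d+1)(2e/\eta)^d$ members.
\end{lmm}
Part (i) is Nelson's hypercontractive inequality \cite[Chapter 5]{janson}, and part (ii) is due to Haussler \cite{haussler}.

\medskip
We now fix the notation for the proof. Write $X_i=\ee X_i+\ip{g}{x_i}$, where $g$ is a standard gaussian vector in $\rr^n$, so that $\gamma_{ij}=|x_i-x_j|^2$. Following Fernique (see \cite{vh}), let
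\[
F(p)=\max\ee\ip{g}{x_Z},
\]
where the maximum is over all couplings of $g$ with an index $Z$ of law $p$. Taking for $Z$ the location of the maximum, we see that
\begin{equation}\label{fern}
\ee\max_iX_i=\max_p\Bigl\{F(p)+\sum_ip_i\,\ee X_i\Bigr\}.
\end{equation}
So it suffices to compare $F(p)$ with $\Gamma(p)$ for a fixed $p$. From now on we discard the indices with $p_i=0$, and translate the points so that $\sum_i p_ix_i=0$.

Let $Z$ have law $p$, let $x=x_Z$, and use the notation of Lemma \ref{channel}. The parameters $s$ and $\beta$ are always related by $s=\beta^2$. Define
\[
V(s)=\|m_s-\ee(m_s\mid Z)\|^2 ,
\]
which measures how much the posterior mean depends on the noise when the signal is held fixed. Clearly $V(s)\le M(s)\le\Delta$. Put
\[
A=\int_0^\infty M(\beta^2)\,d\beta,\qquad\cv=\int_0^\infty V(\beta^2)\,d\beta\le A.
\]
By Lemma \ref{channel} and Fubini's theorem,
\begin{equation}\label{area}
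A=\int_0^\infty J(\beta^2)\,\frac{d\beta}{\beta^2}=2\int_0^\infty\beta^2|M'(\beta^2)|\,d\beta .
\end{equation}
It is known that $F(p)$ and $A$ agree up to constant factors \cite{zadik, info}. We will show that $F(p)$, $A$ and $\Gamma(p)$ nearly coincide when $\cv$ is small compared with $A$. We will then bound $\cv$ in terms of the pseudo-dimension.

When $s>0$ is fixed, we drop it from $m_s$, $M(s)$, $J(s)$ and $V(s)$. We write $g=B_s/\beta$, $y=\beta x+g$ and $\bar m=\ee(m\mid Z)$. A \emph{replica} is an index $Z'$ drawn with fresh randomness from the law of $Z$ given $y$, and $x'$ denotes $x_{Z'}$. The triples $(Z,y,Z')$ and $(Z',y,Z)$ have the same law, and $\ee(x'\mid Z,g)=m$. Consequently,
\begin{equation}\label{rep}
\|x-x'\|^2=2M,\qquad\ee\ip{g}{x'}=\beta M,\qquad I(g;Z'\mid Z)=J-I(Z;Z').
\end{equation}
The second identity holds because $\ee\ip{y-\beta x}{m}=\beta\|x\|^2-\beta\|m\|^2$. The third is the chain rule, since $I(Z';y,Z)=I(Z';y)=J$.

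\begin{lmm}\label{psi}
For each $s>0$, a replica satisfies
\begin{equation}\label{repinfo}
I(Z;Z')\le J-\tfrac s2(M-V),
\end{equation}
and we have $J\le\Psi_p(\beta)\le J+\frac s2V$. Hence $A\le\Gamma(p)\le A+\frac12\cv$.
\end{lmm}
\begin{proof}
Apply Lemma \ref{dv} with $S=Z$, $U=Z'$ and $v=\beta(x'-\bar m)$. Since $\|x'-\bar m\|^2=M+V$, the identities (\ref{rep}) give
\[
sM\le J-I(Z;Z')+\tfrac s2(M+V),
\]
which is (\ref{repinfo}). Using the pair $(Z,Z')$ in the definition of $\Psi_p$ gives the upper bound on $\Psi_p$.

For the lower bound, let $Z^*$ be any index of law $p$ coupled with $Z$, the pair being independent of $B$. Let $x^*=x_{Z^*}$ and $J^*=I(Z;Y_s\mid Z^*)$. By the chain rule,
\begin{equation}\label{first}
J\le I(Z;Z^*)+J^*.
\end{equation}
Next, define $g^*$ by
\[
\beta g^*=Y_s-\int_0^s\ee(x\mid Y_t,Z^*)\,dt=B_s+\int_0^s\bigl(x-\ee(x\mid Y_t,Z^*)\bigr)\,dt .
\]
Apply Lemma \ref{channel} conditionally on $Z^*$. It shows that $g^*$ is a standard gaussian vector independent of $Z^*$, and that
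\[
\beta\,\ee\ip{g^*}{x}=2J^*,\qquad I(Z;g^*\mid Z^*)\le J^*.
\]
The pair $(Z^*,g^*)$ has the same law as $(Z,g)$, so the definition of mutual information gives
\[
J=-\ee\log\sum_jp_j\exp\Bigl(\beta\ip{g^*}{x_j-x^*}-\frac s2|x_j-x^*|^2\Bigr).
\]
Now use the inequality $-\log\sum_jp_je^{u_j}\le\kl{q}{p}-\sum_jq_ju_j$, with $q$ the law of $Z$ given $(g^*,Z^*)$. This yields
\begin{align}
J&\le I(Z;g^*,Z^*)-\beta\,\ee\ip{g^*}{x-x^*}+\tfrac s2\|x-x^*\|^2\nonumber\\
&\le I(Z;Z^*)-J^*+\tfrac s2\|x-x^*\|^2.\label{second}
\end{align}
The average of (\ref{first}) and (\ref{second}) is $J\le I(Z;Z^*)+\frac s4\|x-x^*\|^2$. Thus $J\le\Psi_p(\beta)$. The last assertion follows from (\ref{area}).
\end{proof}

\begin{lmm}\label{compare}
$|F(p)-\Gamma(p)|\le5\sqrt{A\cv}$.
\end{lmm}
\begin{proof}
To bound $F(p)$ from below we differentiate a least squares objective, an idea taken from \cite{zadik}. With $g$ independent of $Z$, let
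\[
\Upsilon(\beta)=\min\ee\Bigl(\frac\beta2|\hat x-x|^2-\ip{g}{\hat x}\Bigr),
\]
where $\hat x=x_{\hat Z}$ and the minimum is over all indices $\hat Z$ of law $p$ coupled with $(Z,g)$. The objective equals $\beta\|x\|^2-\ee\ip{y}{\hat x}$. We may therefore choose a minimizer that is conditionally independent of $Z$ given $y$. The function $\Upsilon$ is concave and Lipschitz, $\Upsilon(0)=-F(p)$, and the choice $\hat Z=Z$ shows that $\Upsilon\le0$. Wherever the derivative exists, $\Upsilon'(\beta)=\frac12\|\hat x-x\|^2$. In particular,
\[
\int_0^\infty\Upsilon'(\beta)\,d\beta\le F(p).
\]
Fix a point of differentiability. Let $\tilde Z$ be a replica produced from $Z$ with a new noise, so that it is conditionally independent of $(g,\hat Z)$ given $Z$. Put $\tilde x=x_{\tilde Z}$. By Lemma \ref{psi} and the inequality $I(\tilde Z;\hat Z)\le I(\tilde Z;Z)$,
\[
J\le\Psi_p(\beta)\le J-\tfrac s2(M-V)+\tfrac s4\|\tilde x-\hat x\|^2 .
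\]
That is, $M-V\le\frac12\|\tilde x-\hat x\|^2$. On the other hand,
\begin{align*}
\tfrac12\|\tilde x-\hat x\|^2-\Upsilon'(\beta)&=\ee\ip{x-\tilde x}{\hat x}=\ee\ip{m-\bar m}{\hat x}\\
&=\ee\ip{m-\bar m}{\hat x-x}\le\sqrt{2V\,\Upsilon'(\beta)}.
\end{align*}
Hence $\sqrt M\le\sqrt{\Upsilon'(\beta)}+\sqrt V$. Taking norms in $L^2(d\beta)$, we get $\sqrt A\le\sqrt{F(p)}+\sqrt\cv$, and so
\begin{equation}\label{flow}
F(p)\ge A-2\sqrt{A\cv}.
\end{equation}

For the upper bound, let $(g_0,Z)$ be a coupling that attains $F(p)$, independent of $B$. Define
\[
v_\beta=\int_0^\beta(m_{\beta^2}-m_{b^2})\,db .
\]
The average $\beta^{-1}\int_0^\beta m_{b^2}\,db$ has derivative $v_\beta/\beta^2$. It is bounded, tends to $0$ as $\beta\to0$, and tends to $x$ as $\beta\to\infty$. Therefore, as an improper integral,
\begin{equation}\label{chain}
F(p)=\int_0^\infty\ee\ip{g_0}{v_\beta}\,\frac{d\beta}{\beta^2}.
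\end{equation}
By the martingale property,
\[
\|v_\beta\|^2=\int_0^\beta\!\!\int_0^\beta\bigl(M(\max\{b,c\}^2)-M(\beta^2)\bigr)\,db\,dc=2J-sM .
\]
Let $Z'$ be a replica at time $s$, and let $\bar v=\ee(v_\beta\mid Z')$. We have $I(g_0;Z')\le I(Z;Z')$, so Lemma \ref{dv} and (\ref{repinfo}) give
\[
\ee\ip{g_0}{\bar v}\le I(Z;Z')+\tfrac12\|v_\beta\|^2\le2J-sM+\tfrac s2V .
\]
The indices $Z$ and $Z'$ have the same joint law with the path $(Y_t)_{t\le s}$. Thus, with $w(b)=\sqrt{V(b^2)}$,
\[
\|v_\beta-\bar v\|=\|v_\beta-\ee(v_\beta\mid Z)\|\le\beta w(\beta)+\int_0^\beta w(b)\,db .
\]
Also $I(g_0;(Y_t)_{t\le s},Z')\le J$, so Lemma \ref{dv} gives
\[
\ee\ip{g_0}{v_\beta-\bar v}\le\sqrt{2J}\,\Bigl(\beta w(\beta)+\int_0^\beta w(b)\,db\Bigr).
\]
By Hardy's inequality, the function $w(\beta)+\beta^{-1}\int_0^\beta w$ has norm at most $3\sqrt\cv$ in $L^2(d\beta)$. Insert the two bounds into (\ref{chain}), and use (\ref{area}) and the Cauchy-Schwarz inequality. We obtain
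\[
F(p)\le A+\tfrac12\cv+3\sqrt{2A\cv}\le A+5\sqrt{A\cv}.
\]
Together with (\ref{flow}) and Lemma \ref{psi}, this proves the lemma.
\end{proof}

The next lemma is the only place where the pseudo-dimension is used. It says that $Z$, together with a short label, predicts a replica almost as well as the observation $y$ does. The label records approximately the row of $(\gamma_{ij})$ that belongs to $Z'$. By hypercontractivity, this record remains accurate when the noise is weakly correlated with $Z'$, and we then extrapolate to full correlation.
\begin{lmm}\label{label}
Let $s\ge1/\Delta$ and $0<\rho<1$, and let $k\ge1$ be an integer. There is a function $W$ of $(Z,Z')$ such that
\[
\|x'-\ee(x'\mid Z,W)\|^2\le M+\tau\quad\text{and}\quad H(W\mid Z)\le\kappa,
\]
where
\[
\tau=\frac{s|M'(s)|}{k}+\frac1s,\qquad
\kappa=Cd\Bigl(\rho^2J+k^2\log\frac2\rho+\log(s\Delta)\Bigr).
\]
\end{lmm}
\begin{proof}
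Given $Z=i$, regard $m$ as a function of $g$, and define
\[
\hat m=m-\prod_{l=0}^k(\mathrm{Id}-\rho^{-l}T_\rho)\,m=\sum_{r=1}^{k+1}a_rT_{\rho^r}m .
\]
The coefficients satisfy $\sum_r a_r=1$ and $\sum_r|a_r|\le L$, where $L=(2\rho^{-k})^{k+1}$. The product annihilates the Hermite components of degree at most $k$, and multiplies each of the others by a number in $[0,1]$. Since $\nabla_gm=\beta\,\mathrm{Cov}(x\mid y)$, it follows that
\begin{equation}\label{hermite}
\|m-\hat m\|^2\le\frac1k\,\ee|\nabla_gm|_{\mathrm{HS}}^2=\frac{s|M'(s)|}{k}.
\end{equation}

Let $\pi_{ij}(g)$ be the probability that $Z'=j$ given $Z=i$ and $g$, and let $\nu_i(j)=\ee\pi_{ij}(g)$. Then $f_{ij}=\pi_{ij}/\nu_i(j)$ is the density of $g$ given $(Z,Z')=(i,j)$, relative to the gaussian measure. Put $b_{ij}=\log\|f_{ij}\|_2\ge0$. We claim that
\begin{equation}\label{renyi}
\ee\, b_{ZZ'}\le3J .
\end{equation}
By Bayes' formula, $\log f_{ij}$ is concave, and its gradient at a point $z$ is $a=\beta(x_j-m(z))$. So $f_{ij}(\cdot)\le f_{ij}(z)e^{\ip{a}{\,\cdot\,-z}}$, and a gaussian integration gives
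\[
b_{ij}\le\log f_{ij}(z)-\ip{a}{z}+|a|^2 .
\]
Put $(i,j,z)=(Z,Z',g)$ and take expectations. The three terms on the right have means $I(g;Z'\mid Z)\le J$, zero, and $sM\le2J$. This proves (\ref{renyi}).

We can now define the label. For each $i$ and each integer $t\ge1$, Lemma \ref{known}(ii) provides a partition of the indices into at most $e^{Cdt}$ classes such that
\begin{equation}\label{class}
\sum_l\nu_i(l)\,|\gamma_{jl}-\gamma_{j'l}|\le e^{-t}\Delta
\end{equation}
whenever $j$ and $j'$ lie in the same class. Let
\[
t_{ij}=\bigl\lceil4\rho^2b_{ij}+2\log(Ls\Delta)\bigr\rceil\ge1 .
\]
Let $W(i,j)$ consist of the number $t_{ij}$ and the class of $j$ in the partition for $(i,t_{ij})$, and put $W=W(Z,Z')$. The entropy of a positive integer-valued variable is at most its mean. So $H(W\mid Z)\le Cd\,\ee\, t_{ZZ'}$, which is at most $\kappa$ by (\ref{renyi}).

Suppose that $W(i,j)=W(i,j')$. Given $Z=i$, consider the function
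\[
h(g)=\sum_l\pi_{il}(g)(\gamma_{j'l}-\gamma_{jl})=|x_{j'}-m|^2-|x_j-m|^2 .
\]
We have $|h|\le\Delta$, and $\|h\|_1\le e^{-t_{ij}}\Delta$ by (\ref{class}). Hence $\|h\|_2\le e^{-t_{ij}/2}\Delta$. For every $r\ge1$, Lemma \ref{known}(i) and H\"older's inequality give
\[
\|T_{\rho^r}f_{ij}\|_2\le\|f_{ij}\|_{1+\rho^2}\le e^{2\rho^2b_{ij}}.
\]
Since $T_{\rho^r}$ is self-adjoint, the choice of $t_{ij}$ implies
\[
|\ee(f_{ij}\,T_{\rho^r}h)|\le e^{2\rho^2b_{ij}-t_{ij}/2}\Delta\le\frac1{Ls}.
\]
Now $h$ is an affine function of $m$, and $\sum_r a_r=1$. Therefore $\sum_ra_rT_{\rho^r}h=|x_{j'}-\hat m|^2-|x_j-\hat m|^2$, and so
\begin{equation}\label{swap}
\ee\bigl(|x_{j'}-\hat m|^2-|x_j-\hat m|^2\bigm|Z=i,\,Z'=j\bigr)\le\frac1s .
\end{equation}

Finally, draw $Z''$ with fresh randomness from the law of $Z'$ given $(Z,W)$. Then $W(Z,Z'')=W$, and $Z''$ is conditionally independent of $(g,Z')$ given $(Z,W)$. By (\ref{swap}),
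\begin{align*}
\|x'-\ee(x'\mid Z,W)\|^2&\le\|x_{Z''}-\hat m\|^2\le\|x'-\hat m\|^2+\frac1s\\
&=M+\|m-\hat m\|^2+\frac1s .
\end{align*}
The lemma now follows from (\ref{hermite}).
\end{proof}

\begin{lmm}\label{vbound}
In the setting of Lemma \ref{label}, for every $0<\delta<1$ we have $V\le3\sqrt{M\xi}$, where
\[
\xi=M(s)-M(s+\delta s)+2\delta M(s)+\frac{2\tau}{\delta}+\frac{4\kappa}{\delta^3s}.
\]
\end{lmm}
\begin{proof}
Let $u=\ee(x'\mid Z,W)$. Then $\|u-x\|^2\le\|x'-x\|^2=2M$, so Lemma \ref{dv} gives
\[
\ee\ip{g}{u}=\ee\ip{g}{u-x}\le2\sqrt{\kappa M}.
\]
Apply Lemma \ref{dv} again, with $v=\beta(x'-u)$, and use (\ref{rep}). The result is
\begin{equation}\label{pair}
I(Z;Z')\le J-\tfrac s2M+\tfrac s2\tau+2\sqrt{s\kappa M}.
\end{equation}

Now observe the replica through a new channel $Y'_t=tx'+B'_t$, where the Brownian motion $B'$ is independent of everything else. Let $M^*(t)=\|x'-\ee(x'\mid Y'_t,Z)\|^2$. By Lemma \ref{channel}, applied conditionally on $(Z,W)$,
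\[
I(Z';Y'_s\mid Z)\le\kappa+I(Z';Y'_s\mid Z,W)\le\kappa+\tfrac s2(M+\tau).
\]
The chain rule gives
\[
I(Z';Z\mid Y'_t)=I(Z';Z)+I(Z';Y'_t\mid Z)-J(t).
\]
This function of $t$ is nonnegative and has derivative $\frac12(M^*(t)-M(t))$. By (\ref{pair}), its value at $t=s$ is at most
\[
s\tau+\kappa+2\sqrt{s\kappa M}\le s\tau+\delta^2sM+2\delta^{-2}\kappa .
\]
Integrate the derivative over $[s,s+\delta s]$. Since $M$ and $M^*$ are nonincreasing,
\[
\frac{\delta s}{2}\bigl(M(s+\delta s)-M^*(s)\bigr)\le s\tau+\delta^2sM+2\delta^{-2}\kappa .
\]
In other words, $M(s)-M^*(s)\le\xi$.

It remains to relate this difference to $V$. Let $m'=\ee(x'\mid Y'_s)$. Given $Z'$, the vectors $m'$ and $x$ are independent and have the same conditional mean, which is distributed as $\bar m$. So $\ee\ip{m'}{x}=\|\bar m\|^2$, whereas $\ee\ip{x'}{x}=\|m\|^2$. Therefore
\begin{align*}
V=\ee\ip{x'-m'}{x}&=\ee\ip{\ee(x'\mid Y'_s,Z)-m'}{x-m'}\\
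&\le\sqrt{M(s)-M^*(s)}\;\|x-m'\| .
\end{align*}
Since $\|x-m'\|\le\|x-x'\|+\|x'-m'\|\le3\sqrt M$, we are done.
\end{proof}

{\sc Proof of Theorem \ref{main}.} Fix $0<\delta<1$, and let $C_\delta$ denote constants that depend only on $\delta$. Put
\[
\ell=\log(ed),\qquad E=\sqrt{\Delta d\ell},\qquad\beta_0=\sqrt{d\ell/\Delta},
\]
so that $\Delta\beta_0=d\ell/\beta_0=E$. For $\beta\ge\beta_0$ we have $s\Delta\ge1$. We may thus apply Lemmas \ref{label} and \ref{vbound} with $k=\lceil\delta^{-2}\rceil$ and $\rho^2=\delta^4/d$. With these choices,
\begin{align*}
\xi\le{}&M(s)-M(s+\delta s)+C\delta\Bigl(M(s)+s|M'(s)|+\frac{J(s)}{s}\Bigr)\\
&+C_\delta\,\frac{d(\ell+\log(s\Delta))}{s}.
\end{align*}
We integrate this bound with respect to $\beta$. The difference $M(s)-M(s+\delta s)$ contributes at most $(1-(1+\delta)^{-1/2})A\le\delta A$. The next term contributes at most $C\delta A$, by (\ref{area}). For the last term, note that
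\[
\int_{\beta_0}^\infty\bigl(\ell+\log(\beta^2\Delta)\bigr)\frac{d\beta}{\beta^2}=\frac{\ell+\log(d\ell)+2}{\beta_0}\le\frac{5\ell}{\beta_0}.
\]
Thus $\int_{\beta_0}^\infty\xi\,d\beta\le C\delta A+C_\delta E$. For $\beta<\beta_0$ we use $V\le\Delta$. By Lemma \ref{vbound} and the Cauchy-Schwarz inequality,
\[
\cv\le E+3\sqrt{A\,(C\delta A+C_\delta E)}\le C\delta^{1/2}A+C_\delta E .
\]
Lemma \ref{compare} and the inequality $A\le\Gamma(p)$ now give
\[
|F(p)-\Gamma(p)|\le C\delta^{1/4}\,\Gamma(p)+C_\delta E .
\]
Choose $\delta$ so that $C\delta^{1/4}\le\varepsilon$. Since $p$ is arbitrary, both assertions follow from (\ref{fern}). \qed

\medskip
{\sc Proof of Corollary \ref{stat}.} For a probability vector $q$, let
\[
Q_\beta(q)=\sum_{i,j}q_iq_je^{-\beta^2\gamma_{ij}/4}.
\]
We first check the standard duality formula
\begin{equation}\label{dual}
\Psi_p(\beta)=\max_q\bigl\{-2\kl{p}{q}-\log Q_\beta(q)\bigr\}.
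\end{equation}
If $Z$ and $Z'$ have law $p$, the relative entropy of their joint law with respect to $q\otimes q$ is $I(Z;Z')+2\kl{p}{q}$. So the Gibbs variational principle shows that the left side of (\ref{dual}) is at least the right side. For the converse, maximize the right side over those $q$ that have the same support as $p$. The first order conditions say that the law proportional to $q_iq_je^{-\beta^2\gamma_{ij}/4}$ has both marginals equal to $p$, and this law gives equality.

By (\ref{dual}), we have
\begin{equation}\label{cap}
\max_p\Psi_p(\beta)=-\log\min_qQ_\beta(q),
\end{equation}
and the maximum is attained at any minimizer of $Q_\beta$. The form $Q_\beta$ is convex, because the gaussian kernel is positive semidefinite. Under the hypothesis of the corollary its matrix has constant row sums. So the uniform vector minimizes $Q_\beta$ for every $\beta$, and the formula follows. \qed

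\medskip
{\sc Proof of Corollary \ref{extr}.} Let $\beta_*=\sqrt{2\log n}$, and write the minimum in the statement as $n^{\alpha_n}$. Since $e^{-\beta_*^2\gamma_{ij}/4}=n^{\ee(X_iX_j)-1}$, formula (\ref{cap}) says that
\[
\max_p\Psi_p(\beta_*)=(1-\alpha_n)\log n .
\]
Taking $Z'$ independent of $Z$, or equal to $Z$, shows that
\[
\Psi_p(\beta)\le\psi(\beta):=\min\{\beta^2/2,\,\log n\}.
\]
Note that $\int_0^\infty\psi(\beta)\beta^{-2}d\beta=\beta_*$.

Fix $p$, and define $\alpha\in[0,1]$ by $\Psi_p(\beta_*)=(1-\alpha)\log n$. As a function of $\beta^2$, $\Psi_p$ is concave and nondecreasing, and vanishes at zero. Hence $\Psi_p\ge(1-\alpha)\psi$, and $\Gamma(p)\ge(1-\alpha)\beta_*$. On the other hand, $\Psi_p\le(1-\alpha)\log n$ on $[0,\beta_*]$, so
\begin{align*}
\beta_*-\Gamma(p)&\ge\frac12\int_{\beta_*\sqrt{1-\alpha}}^{\beta_*}\Bigl(1-\frac{(1-\alpha)\beta_*^2}{\beta^2}\Bigr)d\beta\\
&=\frac{\beta_*}{2}\bigl(1-\sqrt{1-\alpha}\bigr)^2\ge\frac{\beta_*\alpha^2}{8}.
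\end{align*}
Taking the supremum over $p$, we get
\[
1-\alpha_n\le\Gamma/\beta_*\le1-\alpha_n^2/8 .
\]
Since $\Delta\le4$, (\ref{asym}) gives $\ee\max_iX_i=\Gamma+o(\beta_*)$. The sequence is therefore extremal if and only if $\alpha_n\to0$. \qed

\end{document}
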